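# Near-Optimal Sensor Selection from One Noise-Free Trajectory: Experiment Lengths for Infinite and Finite Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long an unknown linear system must be excited before one can choose $k$ of its $p$ sensors with output energy within a factor $1-\varepsilon$ of the best. The system has order at most $n$, $m$ inputs and an unknown initial state. The experiment is one noise-free trajectory on which all sensors are read, and procedures may be randomized, adaptive and use exact arithmetic. We give procedures for the infinite-horizon and the finite-horizon energy whose lengths do not depend on $m$. We prove both optimal up to constant factors when $k\le p/2$, $p\le n$ and $m\gtrsim\varepsilon^{-2}\ln p$, for $p$ above and $\varepsilon$ below absolute constants. In this regime the two indices have different costs. For $p=n$ and $k=1$, the infinite-horizon index takes $\Theta(n\varepsilon^{-2}+n\log^*n)$ steps, where $\log^*$ is the iterated logarithm, whereas every finite horizon $T\ge n$ takes $\Theta(n\varepsilon^{-2}\ln n)$ steps.

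## 1 Introduction

The sensors of a cyber-physical system are often ranked by their output energy, that is, by an $\mathcal H_2$ norm [2]. Without a model, the ranking must come from an experiment. Fotiadis and Vamvoudakis [1] compute it from input-output data, both for a discounted infinite-horizon index and for a finite-horizon index. Their two computations rest on rank conditions of the same size. Each needs at least $(Nm+n)(Nm+n+1)/2$ samples, where $N$ bounds the observability index of a known observable sensor set.

A designer usually needs only a nearly optimal set, and may be free to use either index. It is therefore natural to ask whether the two indices really need the same amount of data. One might expect the finite horizon to be easier, since it involves finitely many Markov parameters. We show that, once the horizon is comparable to the order, it can be provably harder.

*Related Work:* Identifying the system solves both problems. The shortest experiment for identification was found in [3], and its length is of order $nm$ in the worst case when only the order is bounded. Sensor allocations that ensure observability are learned from noisy data in [4], and [5] gives lower bounds for estimating the $\mathcal H_\infty$ norm. For a static matrix, random probing [6] estimates the Frobenius norm from $O(\varepsilon^{-2})$ products, which is optimal without access to the transpose [7]. Applying such probes as impulses costs $O(n)$ steps each, and this is the baseline for our results.

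Our selection rule adapts elimination for multi-armed bandits [8]. Iterated logarithms are known to govern the number of *rounds* in that problem [9, 10], with pooled measurements [11], and in sparse recovery [12]. Our infinite-horizon lower bound uses a round-by-round recursion of the kind found in [9, 11]. Here no limit on rounds is imposed: the plant's delay turns rounds into experiment time. We also borrow random projection of minimal polynomials [13], multisine excitation [14], sampling probabilities computed from a sketch [15], and a logarithmic mean estimator in the style of [16].

*Contributions:* Let $L_T$ be the shortest length that gives a $(1-\varepsilon)$-optimal set with probability $3/4$ for every system. Put

$$\ell=\ln\frac{2p}{k},\qquad \Xi=\Big(\log^*\frac pk-\log^*\frac{\varepsilon^2n}{p}\Big)_+ .$$

We prove that

$$L_\infty=\Theta\Big(n+\frac{p}{\varepsilon^2}+n\,\Xi\Big),\qquad L_T=\Theta\Big(n+\frac{\min\{n,T\}\,\ell}{\varepsilon^2}\Big)\quad(T<\infty).\tag{1}$$

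The upper bounds hold for all parameters, without controllability or observability assumptions. The lower bounds hold in the regime given in the abstract (Assumption 1). To our knowledge, these are the first matching bounds for approximate selection.

The difference has a simple source. The infinite-horizon energy is an integral over frequency, and one more frequency sample costs only two time steps. The finite-horizon energy can depend on a single Markov parameter, and we show that no input can measure that parameter quickly.

*Notation:* We write $(x)_+=\max\{x,0\}$. The number $\log^*x$ counts how often $\ln$ must be applied to $x$ to reach a value at most $1$. The forward shift is $\sigma$, and $\rho(\cdot)$ is the spectral radius. Integrals are over the unit circle with normalized arc length. All implied constants are absolute. We use the standard bound $\mathbb Ee^{\lambda(g^2-1)}\le e^{2\lambda^2}$ for $g\sim\mathcal N(0,1)$ and $|\lambda|\le1/4$. It gives $\mathbb P(|\chi^2_d/d-1|>t)\le2e^{-dt^2/8}$ for $0<t\le1$.

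## 2 Problem Formulation

### 2.1 System and Observability Indices

Consider

$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x(0)=x_0,$$

with $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^p$ and state dimension at most $n$. The quantities $A,B,C,x_0$ are unknown. Let $H_t=CA^tB$ and $G(z)=C(zI-A)^{-1}B$, and let $c_j$ and $G_j$ be the $j$-th rows of $C$ and $G$. The indices of [1] are

$$J_\infty(j)=\sum_{t\ge0}a^{2t}\|c_jA^tB\|^2,\qquad J_T(j)=\sum_{t=0}^{T-1}\|c_jA^tB\|^2 .$$

For $J_\infty$, the discount $a>0$ is known and $a\rho(A)<1$. For $J_T$, the matrix $A$ is arbitrary.

Multiplying $x(t)$ and $y(t)$ by $a^t$, and $u(t)$ by $a^{t+1}$, replaces $A$ by $aA$. For $T=\infty$ we therefore take $a=1$ and $\rho(A)<1$, so that $J_\infty(j)=\int\|G_j\|^2$.

We drop the subscript when the horizon is clear. Set $J(\gamma)=\sum_{j\in\gamma}J(j)$ and $J^\star=\max_{|\gamma|=k}J(\gamma)$.

### 2.2 Data-Driven Sensor Selection

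Let $1\le k\le p$ and $0<\varepsilon<1$. A *procedure of length $L$* knows $n,m,p,k,T,\varepsilon$ and reads $y(0),\dots,y(L-1)$. It chooses each $u(t)$ as a measurable function of $y(0),\dots,y(t)$ and a random seed. It returns a set $\gamma$ of $k$ sensors, and *succeeds* if $J(\gamma)\ge(1-\varepsilon)J^\star$. It is *open-loop* if its inputs depend only on the seed.

We define $L_T$ as the least length of a procedure that succeeds with probability at least $3/4$ for every admissible system and every $x_0$. The following assumption is used only for the lower bounds.

**Assumption 1.** We have $p_0\le p\le n$, $k\le p/2$, $\varepsilon\le\varepsilon_0$ and $m\ge K_0\varepsilon^{-2}\ln p$, where $p_0,K_0$ are sufficiently large and $\varepsilon_0$ is a sufficiently small absolute constant.

**Remark 1.** Some lower bound on $m$ is necessary, because Lemma 2 below recovers $G$ in $O(nm)$ steps.

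## 3 Data-Driven Estimation of the Cost Functions

### 3.1 Querying the Transfer Function

We first learn a denominator of $G$. It removes all transients and so makes resets unnecessary.

**Lemma 1.** Let $v_0\sim\mathcal N(0,I_m)$. An experiment of $4n$ steps determines $CA^tx_0$ and $H_tv_0$ for all $t\ge0$. Almost surely, it also yields a monic polynomial $\chi$ of degree $n$, whose nonzero roots are eigenvalues of $A$, such that $Q=\chi G$ is a polynomial of degree less than $n$ and

$$\chi(\sigma)y(t)=Q(\sigma)u(t)\qquad\text{for every input and all }t\ge0.\tag{2}$$

*Proof.* Two sequences that obey recurrences of order at most $n$ and share their first $2n$ terms are equal, since their difference obeys a recurrence of order at most $2n$. Apply $u(2n-1)=v_0$ and zero input at all other times. The first $2n$ outputs determine the free response. After subtracting it, the next $2n$ outputs determine $(H_tv_0)_t$.

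Let $\mu$ be the minimal annihilating polynomial of $(H_t)_t$. Each of its finitely many proper monic divisors annihilates $(H_tv)_t$ only for $v$ in a proper subspace. Hence $(H_tv_0)_t$ almost surely has minimal polynomial $\mu$.

The least common annihilator of the two learned sequences divides $\det(zI-A)$. Multiply it by a power of $z$ to obtain $\chi=\sum_i\chi_iz^i$ of degree $n$. Then $C\chi(A)A^tx_0=0$ and $C\chi(A)A^tB=0$ for all $t$, so $C\chi(A)x(t)=0$. Expanding each $y(t+i)$ from $x(t)$ gives (2) with

$$Q(z)=\sum_i\chi_i\sum_{l<i}H_{i-1-l}z^l=C\big(\chi(z)I-\chi(A)\big)(zI-A)^{-1}B=\chi(z)G(z).\qquad\blacksquare$$

**Lemma 2.** After Lemma 1, the following can be done starting at any time.

1. For $v\in\mathbb R^m$, the rational function $G(\cdot)v$ is obtained in $2n$ steps.
2. Let $\rho(A)<1$, let $z_1,\bar z_1,\dots,z_M,\bar z_M$ be distinct points of the unit circle, and let $v_i\in\mathbb C^m$. Then all the vectors $G(z_i)v_i$ are obtained in $n+2M$ steps.

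*Proof.* Restart the clock. For item 1, apply $u(n-1)=v$ and zero otherwise. By (2), $\chi(\sigma)y(n-1-l)$ is the coefficient of $z^l$ in $Q(z)v$, for $0\le l<n$.

For item 2, apply $u(t)=\sum_i(v_iz_i^t+\bar v_i\bar z_i^{\,t})$. Then

$$\chi(\sigma)y(t)=\sum_i\big(Q(z_i)v_i\,z_i^t+Q(\bar z_i)\bar v_i\,\bar z_i^{\,t}\big),\qquad 0\le t<2M.$$

This is an invertible Vandermonde system. Solve it and divide by $\chi(z_i)\ne0$. $\blacksquare$

### 3.2 Estimation of the Infinite-Horizon Energy

Uniformly drawn frequencies can miss narrow resonances. A pilot with three random input directions gives a sampling density that is good enough for every system.

**Lemma 3.** Let $S$ be a set of sensors and $M\ge1$. After Lemma 1, a further $13n+2M|S|$ steps produce nonnegative variables $X_{j1},\dots,X_{jM}$ for each $j\in S$. Given the pilot, these are i.i.d. with mean $J(j)$. Averaged over the pilot, $\mathbb EX_{j1}^2\le5J(j)^2$.

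*Proof.* Draw independent standard complex Gaussian vectors $w_1,w_2,w_3\in\mathbb C^m$. Obtain the functions $Gw_i$ from their real and imaginary parts by Lemma 2(1), in $12n$ steps. This is the pilot. Fix $j$ and put

$$f(z)=\|G_j(z)\|^2,\qquad \tilde f(z)=\sum_{i=1}^3|G_j(z)w_i|^2 .$$

If $\tilde f\equiv0$, which almost surely means $f\equiv0$, set the variables to zero. Otherwise draw $z$ from the density $\pi=\tilde f/\int\tilde f$, draw a fresh standard complex Gaussian $v$, and set

$$X=|G_j(z)v|^2/\pi(z).$$

Do this independently $M$ times for each $j$. The frequencies and their conjugates are almost surely distinct, so one use of Lemma 2(2) evaluates all the variables.

Given the pilot, $X$ has mean $\int f=J(j)$ and second moment $2\int f^2/\pi$. Whenever $f(z)>0$, the ratio $\Gamma_z=\tilde f(z)/f(z)$ has the Gamma law with shape $3$ and scale $1$. Thus $\mathbb E\Gamma_z^2=12$ and $\mathbb E\Gamma_z^{-2}=1/2$. By Cauchy–Schwarz,

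$$\mathbb EX^2=2\iint f(z)f(z')\,\mathbb E\big[\Gamma_{z'}/\Gamma_z\big]\le2\sqrt6\,J(j)^2\le5J(j)^2.\qquad\blacksquare$$

Elimination needs estimates that are very rarely too large, even after an unlucky pilot. For $\eta\in(0,1)$, define

$$\bar J(j)=\frac1M\sum_iX_{ji},\qquad \hat J(j)=\sup\Big\{\vartheta>0:\ \frac1M\sum_i\ln\Big(1+\frac{\eta X_{ji}}{\vartheta}\Big)\ge\eta+\eta^2\Big\},$$

with $\sup\emptyset=0$.

**Lemma 4.** We have $\mathbb E|\bar J(j)-J(j)|\le2J(j)/\sqrt M$. If $M\ge\eta^{-2}$, then also

$$\mathbb P\big(\hat J(j)>J(j)\big)\le e^{-M\eta^2},\qquad \mathbb E\big(J(j)-\hat J(j)\big)_+\le16\eta J(j).$$

*Proof.* The case $J(j)=0$ is trivial, so scale to $J(j)=1$ and drop $j$. The $X_i$ are uncorrelated with variance at most $4$, which gives the first claim.

If $\hat J>1$, then $\prod_i(1+\eta X_i)\ge e^{M(\eta+\eta^2)}$. This product has mean $(1+\eta)^M\le e^{M\eta}$, so Markov's inequality gives the second claim.

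Let $Y=M^{-1}\sum_iX_i^2$ and $\Delta=|\bar J-1|+\eta Y+\eta$, so that $\mathbb E\Delta\le8\eta$. If $\Delta\le1/2$, take $\vartheta=1-\Delta$. Since $\ln(1+x)\ge x-x^2/2$ for $x\ge0$,

$$\frac1M\sum_i\ln\Big(1+\frac{\eta X_i}{\vartheta}\Big)\ge\frac\eta\vartheta(\bar J-\eta Y)\ge\frac\eta\vartheta(\vartheta+\eta)\ge\eta+\eta^2 .$$

Hence $\hat J\ge1-\Delta$. In all cases $(1-\hat J)_+\le2\Delta$, which gives the last claim. $\blacksquare$

In particular, the $\mathcal H_2$ norm of one sensor can be estimated to relative error $\varepsilon$, with probability $3/4$, in $O(n+\varepsilon^{-2})$ steps.

### 3.3 Estimation of the Finite-Horizon Energy

Here we use random impulses. When the horizon is short, we space them closely and let their amplitudes grow, so that each response dominates the tails of the earlier ones.

**Lemma 5.** For $T\in\mathbb N\cup\{\infty\}$, an experiment of $O(n+\min\{n,T\}\,\ell/\varepsilon^2)$ steps yields estimates $\tilde J(j)$ such that, with probability at least $3/4$,

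$$\max_{|\gamma|=k}|\tilde J(\gamma)-J(\gamma)|\le\varepsilon J^\star/2.$$

For $T\ge n$ the experiment is open-loop.

*Proof.* Run Lemma 1. Let $M=\lceil200^2\ell/\varepsilon^2\rceil$, draw independent $v_1,\dots,v_M\sim\mathcal N(0,I_m)$, and put

$$J'(j)=\frac1M\sum_i\sum_{t<T}|c_jA^tBv_i|^2 .$$

Let $\Delta_j=|J'(j)/J(j)-1|$, with $\Delta_j=0$ if $J(j)=0$. The ratio $J'(j)/J(j)$ is a convex combination of variables distributed as $\chi_M^2/M$. Hence $\mathbb E\Delta_j\le\sqrt{2/M}$, and $\mathbb Ee^{\lambda\Delta_j}\le2e^{2\lambda^2/M}$ for $0\le\lambda\le M/4$.

Sensors outside an optimal set $\gamma^\star$ have $J(j)\le J^\star/k$. By Jensen's inequality, every $k$-set $\gamma$ therefore satisfies

$$|J'(\gamma)-J(\gamma)|\le\sum_{j\in\gamma^\star}J(j)\Delta_j+\frac{J^\star}{\lambda}\ln\Big(\frac1k\sum_{j=1}^pe^{\lambda\Delta_j}\Big).$$

With $\lambda=\sqrt{M\ell/2}$, the right side has mean at most $5J^\star\sqrt{\ell/M}$. So, with probability at least $0.9$,

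$$\max_\gamma|J'(\gamma)-J(\gamma)|\le\varepsilon J^\star/4.\tag{3}$$

If $T\ge n$, compute $\tilde J=J'$ by Lemma 2(1), and we are done.

Now let $T<n$. Put $Z_s=\sum_{t<s}\|H_t\|_F^2$ and $\hat Z_s=\sum_{t<s}\|H_tv_0\|^2$. Lemma 1 provides every $\hat Z_s$. If $\hat Z_T=0$, then almost surely $J^\star=0$, and we return zeros. Otherwise set

$$\Lambda^2=K_1\,p\,\varepsilon^{-2}\,\hat Z_{MT}/\hat Z_T$$

for a large constant $K_1$. Apply the impulses $\Lambda^iv_i$, $i=1,\dots,M$, spaced $T$ steps apart. Subtract the known responses to $x_0$ and $v_0$, and divide the $T$ outputs following the $i$-th impulse by $\Lambda^i$. This gives $H_tv_i+r_{it}$ for $t<T$, where

$$r_{it}=\sum_{i'<i}\Lambda^{i'-i}H_{t+(i-i')T}\,v_{i'} .$$

Define $\tilde J$ as $J'$, but from these perturbed values. The error $\mathcal E=M^{-1}\sum_{i,t}\|r_{it}\|^2$ satisfies $\mathbb E[\mathcal E\mid v_0]\le\Lambda^{-2}Z_{MT}$.

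Each $\hat Z_s/Z_s$ is a convex combination of independent $\chi_1^2$ variables. For $K>0$, it exceeds $K$ with probability at most $1/K$. It is below $1/K$ with probability at most $e\,\mathbb Ee^{-K\hat Z_s/Z_s}\le e(1+2K)^{-1/2}$. Also $Z_T\le pJ^\star$. For $K_1$ large enough, Markov's inequality then gives $\mathcal E\le\varepsilon^2J^\star/256$ with probability at least $0.9$. On this event and (3),

$$|\tilde J(\gamma)-J'(\gamma)|\le2\sqrt{J'(\gamma)\mathcal E}+\mathcal E\le\varepsilon J^\star/4.\qquad\blacksquare$$

## 4 Data-Driven Sensor Selection

For a finite horizon, we return the $k$ sensors with the largest $\tilde J(j)$. Lemma 5 gives the following result at once.

**Theorem 1.** For all parameters and all $T\in\mathbb N\cup\{\infty\}$, we have $L_T=O(n+\min\{n,T\}\,\ell/\varepsilon^2)$. For $T\ge n$, an open-loop procedure attains this bound.

For the infinite horizon, we can direct frequency samples to the sensors still in contention. Each round costs $O(n)$ extra steps, so the candidate list must shrink very fast. Define

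$$\tau_0=\max\{4,\varepsilon^2n/p\},\quad\tau_i=e^{\tau_{i-1}},\quad\eta_i=\frac{\varepsilon2^{-i}}{160},\quad s_i=\max\{2k,\lceil p/\tau_i^2\rceil\}.$$

**Algorithm 1** (infinite-horizon selection).

1. Run Lemma 1. Set $S=\{1,\dots,p\}$ and $i=0$.
2. While $|S|>2k$, do the following. Increase $i$ by one. Run Lemma 3 on $S$ with a fresh pilot and $M=\lceil3\tau_{i-1}/\eta_i^2\rceil$. Compute $\hat J$ with $\eta=\eta_i$, and keep in $S$ the $s_i$ sensors with the largest values.
3. Run Lemma 3 on $S$ with a fresh pilot and $M=\lceil1600/\varepsilon^2\rceil$. Return the $k$ sensors with the largest $\bar J$.

**Theorem 2.** For all parameters, Algorithm 1 succeeds with probability at least $3/4$ and has length $O(n+p/\varepsilon^2+n\,\Xi)$.

*Proof.* Let $S_i$ be the set after round $i$, and let $\gamma_i$ be its best $k$-subset. Call round $i$ *good* if at most $s_i-k$ sensors have $\hat J(j)>J(j)$. By Lemma 4, the expected number of such sensors is at most $p\tau_i^{-3}$, while $s_i-k\ge p/(2\tau_i^2)$. So all rounds are good except with probability at most $\sum_{i\ge1}2/\tau_i<0.04$.

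After a good round, $S_i$ contains at least $k$ sensors that were not overestimated. Each discarded $j\in\gamma_{i-1}$ can thus be replaced by a distinct $j'\in S_i\setminus\gamma_{i-1}$ with $J(j')\ge\hat J(j')\ge\hat J(j)$. Therefore

$$J(\gamma_{i-1})-J(\gamma_i)\le\sum_{j\in\gamma_{i-1}}\big(J(j)-\hat J(j)\big)_+ .$$

The pilot is fresh, so the right side has mean at most $16\eta_iJ^\star$ given the past. These means sum to at most $\varepsilon J^\star/10$.

Step 3 loses at most $\sum_{j\in S}|\bar J(j)-J(j)|$. Since $|S|\le2k$, this has mean at most $4J^\star/\sqrt M\le\varepsilon J^\star/10$. By Markov's inequality, the algorithm fails with probability at most $0.2+0.04$.

It remains to bound the length. The loop has ended once $\tau_i\ge p/k$. Since $\log^*\tau_i=\log^*\tau_0+i$, there are at most $1+\Xi$ rounds. The terms of order $n$ thus total $O(n+n\Xi)$.

The first round takes $O(p\tau_0/\varepsilon^2)=O(n+p/\varepsilon^2)$ frequency samples. If a round $i\ge2$ occurs, then $|S_{i-1}|\le2p/\tau_{i-1}^2$, so it takes $O(4^ip/(\varepsilon^2\tau_{i-1}))$ samples. These sum to $O(p/\varepsilon^2)$, and step 3 also takes $O(p/\varepsilon^2)$ samples. $\blacksquare$

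**Remark 2.** Suppose only $\bar p$ sensors can be read at a time. Each round can then treat the survivors in groups of $\bar p$, repeating Lemma 1 for each group. This adds $O(np/\bar p)$ steps to Theorem 2. We do not claim optimality in that setting.

## 5 Lower Bounds on the Experiment Length

Assumption 1 holds throughout this section. Fix a procedure of length $L$ that succeeds with probability at least $3/4$ on every system.

### 5.1 Reduction to Linear Measurements

Set

$$q=\lfloor p/13\rfloor,\quad k_0=\min\{k,\lfloor q/256\rfloor\},\quad q'=q-k_0+1,\quad\alpha=14\varepsilon k/k_0,\quad\kappa=2k_0/q'.$$

Then $k_0=\Theta(k)$, $q'=\Theta(p)$, $\alpha=\Theta(\varepsilon)$ and $\kappa=\Theta(k/p)$. Moreover $\alpha\le1/2$ and $\kappa\le1/64$.

Let $\Pi_1,\dots,\Pi_q$ be orthogonal projectors of equal rank $d\ge m$ with mutually orthogonal ranges. Draw a uniform $k_0$-subset $U$ of $\{1,\dots,q\}$, and then

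$$\theta\sim\mathcal N\Big(0,\ I+\alpha\sum_{j\in U}\Pi_j\Big).$$

We will build systems with $x_0=0$ in which $\theta$ enters only $B$, and such that

$$\mathbb P\Big(\max_{j\le q}\big|J(j)-\|\Pi_j\theta\|^2\big|\le\varepsilon d/2\Big)\ge\frac{23}{24}.\tag{4}$$

A further $k-k_0$ sensors read $\sqrt{(1+\alpha)d}\;u_1(t-1)$, which needs one extra state. The remaining sensors read zero.

Let $\gamma'=\gamma\cap\{1,\dots,q\}$ if this set has at most $2k_0$ elements, and $\gamma'=\emptyset$ otherwise. For a set $U'$ of size $k_0-1$, let $\mathbb P_0$ denote the law with $U$ replaced by $U'$. Let $\mathbb P_j$ denote the law with $U=U'\cup\{j\}$. We write $\operatorname{avg}_j$ for the average over the $q'$ indices $j\notin U'$.

**Lemma 6.** If (4) holds, then some $U'$ satisfies

$$\operatorname{avg}_j\mathbb P_j(j\in\gamma')\ge\tfrac12,\qquad\operatorname{avg}_j\mathbb P_0(j\in\gamma')\le\kappa.$$

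*Proof.* Assumption 1 gives $d\ge72\varepsilon^{-2}\ln(48q)$. By the $\chi^2$ bound and (4), with probability at least $11/12$ all $j\le q$ satisfy $|J(j)/d-1-\alpha\mathbf 1_{j\in U}|\le\varepsilon$.

On this event, the sensors in $U$ and the $k-k_0$ extra sensors form $k$ sensors with scores in $d(1+\alpha\pm\varepsilon)$. All others score at most $d(1+\varepsilon)$. If a successful $\gamma$ misses $b$ of these $k$ sensors, then

$$k(1+\alpha+\varepsilon)-\alpha b\ge(1-\varepsilon)k(1+\alpha-\varepsilon).$$

Hence $b\le3.5\varepsilon k/\alpha=k_0/4$. It follows that $\gamma'=\gamma\cap\{1,\dots,q\}$ and $|\gamma'\cap U|\ge3k_0/4$.

This happens with probability at least $3/4-1/12=2/3$, so a uniform element $j$ of $U$ lies in $\gamma'$ with probability at least $1/2$. Conditioning on $U'=U\setminus\{j\}$ gives the first claim. The second follows from $|\gamma'|\le2k_0$. $\blacksquare$

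Fix this $U'$, and put $\xi=(I+\alpha\sum_{i\in U'}\Pi_i)^{-1/2}\theta$. Then $\xi\sim\mathcal N(0,I)$ under $\mathbb P_0$, and $\xi\sim\mathcal N(0,I+\alpha\Pi_j)$ under $\mathbb P_j$.

In our systems, the outputs will be known functions of the inputs and of linear measurements of $\xi$. We reveal those measurements to the procedure. A *record* consists of the seed and finitely many adaptively chosen measurements. If $P$ projects onto the span of their vectors, we call

$$e_j=\operatorname{tr}(P\Pi_j)$$

the *effort* spent on sensor $j$. Note that $\sum_je_j\le\operatorname{rank}P$.

**Lemma 7.** For every event $E$ determined by a record and every $t\ge0$,

$$\mathbb P_j(E\cap\{e_j\le t\})\le e^{\alpha^2t}\sqrt{\mathbb P_0(E)}.$$

*Proof.* Orthonormalize the measurement vectors in order, obtaining a matrix $V$. Each vector is determined by the seed and the earlier measurements. By induction, the $\mathbb P_0$-law of $\xi$ given the record is $\mathcal N(VV^{\mathrm T}\xi,\,I-VV^{\mathrm T})$, as it would be for a fixed $V$.

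The likelihood ratio of the record under $\mathcal N(0,I+\beta\Pi_j)$ against $\mathbb P_0$ is the conditional expectation of the density ratio of $\xi$. It therefore has the same form as for a fixed $V$:

$$\mathcal L_\beta=\prod_i(1+\beta\mu_i)^{-1/2}\exp\Big(\frac{\beta\mu_i\psi_i^2}{2(1+\beta\mu_i)}\Big),\qquad\mathbb E_0\mathcal L_\beta=1.$$

Here $\mu_i\in[0,1]$ are the eigenvalues of $V^{\mathrm T}\Pi_jV$, which sum to $e_j$. The $\psi_i$ are the coordinates of $V^{\mathrm T}\xi$ in the corresponding eigenbasis.

Take $\beta=2\alpha/(1-\alpha)$. For $\mu\in[0,1]$,

$$\frac{2\alpha\mu}{1+\alpha\mu}\le\frac{\beta\mu}{1+\beta\mu},\qquad\frac{\sqrt{1+\beta\mu}}{1+\alpha\mu}\le\sqrt{\frac{1+\beta\mu}{1+2\alpha\mu}}\le e^{2\alpha^2\mu}.$$

Thus $\mathcal L_\alpha^2\le e^{2\alpha^2e_j}\mathcal L_\beta$ pointwise. Apply Cauchy–Schwarz to $\mathbb E_0[\mathcal L_\alpha\mathbf 1_{\{e_j\le t\}}\mathbf 1_E]$. $\blacksquare$

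### 5.2 The Infinite-Horizon Index

The hard system passes one delayed scalar signal through a bank of resonators. The scalar signal allows one measurement per step, and the delay limits how often the experiment can adapt.

**Theorem 3.** Under Assumption 1, $L_\infty=\Omega(n+p/\varepsilon^2+n\,\Xi)$. Open-loop procedures need $\Omega(p\ell/\varepsilon^2)$ steps. Both statements hold even if $A$, $C$ and $x_0$ are known.

*Proof.* **The system.** Let $h=2q$, $D=\lfloor n/2\rfloor$ and $\theta=(\theta_0,\dots,\theta_{h-1})$ with $\theta_s\in\mathbb R^m$. With $u=0$ at negative times, define

$$\nu(t)=\sum_{s<h}\theta_s^{\mathrm T}u(t-1-D-s).$$

A shift register with $D+h$ states realizes $\nu$. For $j\le q$, put

$$g_j(t)=\frac2h\cos\frac{\pi(2j-1)t}{h},\qquad\Pi_j=[g_j(t-s)]_{0\le t,s<h}\otimes I_m .$$

By orthogonality of the discrete Fourier basis, these are mutually orthogonal projectors of rank $d=2m$. For $0<\varrho<1$, let

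$$y_j(t)=\sqrt{1-\varrho^{2h}}\sum_{i\ge0}\varrho^ig_j(i)\,\nu(t-1-i).$$

Each such sensor adds two states. The system is stable and has order at most $D+2h+1\le n$.

Since $g_j(t+h)=-g_j(t)$, summing the impulse response over blocks of length $h$ gives, for fixed $\theta$,

$$J(j)=\varrho^{2h}\sum_{t<h}\Big\|\sum_{s<h}\varrho^{t-s}g_j(t-s)\theta_s\Big\|^2+O_\theta(1-\varrho^{2h}).$$

This tends to $\|\Pi_j\theta\|^2$ as $\varrho\to1$, so (4) holds for $\varrho$ close to $1$. We reveal $\nu(0),\dots,\nu(L-1)$, so that $\sum_je_j\le L$.

**The term $p/\varepsilon^2$.** Let $t=\alpha^{-2}\ln2$. Stop the record just before the first measurement that would raise $e_j$ above $t$. The stopped record has effort at most $t$, and it determines whether the final effort exceeds $t$. Lemma 7 therefore gives $\mathbb P_j(e_j>t)\le2\sqrt{\mathbb P_0(e_j>t)}$.

Apply Lemma 7 also to the event $\{j\in\gamma'\}$, and average over $j$. By Lemma 6 and the inequalities of Jensen and Markov,

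$$\tfrac12\le2\sqrt{L/(q't)}+2\sqrt\kappa .$$

Since $\kappa\le1/64$, we obtain

$$\alpha^2L/q'\ge(\ln2)/64.\tag{5}$$

**The terms $n$ and $n\Xi$.** Split time into blocks $[iD,(i+1)D)$ for $i=0,\dots,R$, where $R=\lfloor(L-1)/D\rfloor$. Let $e_j^i$ be the effort after block $i$. Because of the delay, $e_j^0=0$, and $e_j^{i+1}$ is determined by the record through block $i$.

Take thresholds $t_0=0$ and $t_1,\dots,t_R>0$. Either $e_j^R\le t_R$, or some $i<R$ has $e_j^i\le t_i$ and $e_j^{i+1}>t_{i+1}$. Applying Lemma 7 to each case and averaging as before gives

$$\frac12\le\sum_{i=0}^{R-1}e^{\alpha^2t_i}\sqrt{\frac{L}{q't_{i+1}}}+e^{\alpha^2t_R}\sqrt\kappa .$$

Let $\lambda=\max\{1,\alpha^2L/q'\}$. Choose $t_i=x_i/\alpha^2$, where $x_0=0$ and

$$x_{i+1}=64\cdot4^i\lambda e^{2x_i}.$$

The $i$-th term of the sum is then at most $2^{-i}/8$, so

$$e^{2x_R}\ge\frac1{16\kappa}\ge4.\tag{6}$$

In particular $R\ge1$, and $L>D=\Omega(n)$.

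Put $\zeta_i=2x_i+2i+\ln(256\lambda)$, which is at least $5$. Then $x_{i+1}\le e^{\zeta_i}/4$, and hence

$$\zeta_{i+1}\le e^{\zeta_i}/2+\zeta_i+2\le e^{\zeta_i}.$$

Since $e^{\zeta_0}=256\lambda$, and $e^{\zeta_R}\ge1/\kappa$ by (6), we get

$$\log^*(1/\kappa)\le R+\log^*(256\lambda).$$

Now $R=O(L/n)$, $1/\kappa=\Omega(p/k)$ and $\lambda=O(\max\{1,(L/n)(\varepsilon^2n/p)\})$. Using $\log^*(xy)\le1+\max\{\log^*x,\log^*y\}$, we conclude that

$$\log^*(p/k)\le\log^*(\varepsilon^2n/p)+O(L/n)+O(1).$$

As $L=\Omega(n)$, this gives $L=\Omega(n\Xi)$.

**Open-loop procedures.** All measurement vectors are then determined by the seed, so the same argument applies with $R=1$. By (6), $128\lambda\ge\ln(1/(16\kappa))=\Omega(\ell)$. By (5), $\lambda=O(\alpha^2L/q')$. Hence $L=\Omega(p\ell/\varepsilon^2)$. $\blacksquare$

### 5.3 The Finite-Horizon Index

For a finite horizon, we make each score depend on one Markov parameter. The magnitudes of these parameters are strongly log-convex, so no exponential weighting of the input can isolate one of them. A rank argument extends this to all inputs.

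**Theorem 4.** Under Assumption 1, every finite $T\ge1$ satisfies $L_T=\Omega(n+\min\{n,T\}\,\ell/\varepsilon^2)$.

*Proof.* **The system.** Let $h=\min\{T,\lfloor n/3\rfloor\}$, $w=\lfloor h/3\rfloor$ and $\omega>1+2\sqrt m$. A *channel* has parameters $\theta_0,\dots,\theta_{h-1}\in\mathbb R^m$ and signals

$$\nu(t)=\sum_{s<h}\omega^{s^2}\theta_s^{\mathrm T}u(t-1-s),\qquad\nu'(t)=\omega^{h^2}\nu'(t-h)+\nu(t).$$

The signal $\nu'$ has a realization with $h$ states. Its Markov parameter of index $ih+s$ is $\omega^{ih^2+s^2}\theta_s^{\mathrm T}$, and these exponents increase strictly with the index.

For a tap $r$ with $w\le r\le h-1-w$, write $T-1-r=ih+\delta$ with $i\ge0$ and $0\le\delta<h$. Attach a sensor that reads

$$\omega^{-ih^2-r^2}\,\nu'(t-\delta).$$

Its last Markov parameter within the horizon is $\theta_r^{\mathrm T}$, and the earlier ones vanish as $\omega\to\infty$. So its score tends to $\|\theta_r\|^2$.

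With a shared delay line, a channel needs fewer than $2h$ states and offers at least $h/3$ taps. Take $\lfloor(n-1)/(2h)\rfloor$ channels with separate parameters. They offer at least $(n-1)/12\ge q$ taps. Attach the first $q$ sensors to distinct taps, and let $\Pi_j$ select the tap of sensor $j$. Then $d=m$, and (4) holds for large $\omega$. We reveal $\nu(0),\dots,\nu(L-1)$ for every channel.

**Every input spends little effort on each sensor.** We claim that, for every input and every $j\notin U'$,

$$e_j\le\frac{L}{w+1}+1.\tag{7}$$

Different channels use disjoint coordinates, so consider the channel of sensor $j$, with tap $r$. In the coordinates $\xi$, the measurement vector at time $t$ has blocks $\beta_su(t-1-s)$. Here $\beta_s\ge\omega^{s^2}$ and $\beta_r=\omega^{r^2}$.

Let $b$ be the number of singular values of $\Pi_jP$ that exceed $m^{-1/2}$. Since $\Pi_j$ has rank $m$, we have $e_j=\|\Pi_jP\|_F^2\le b+1$. Suppose $b\ge1$, and collect the corresponding right singular vectors in a matrix with blocks $\Psi_s\in\mathbb R^{m\times b}$. Then $\|\Psi_s\|\le1$, and the least singular value of $\Psi_r$ exceeds $m^{-1/2}$.

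These singular vectors lie in the span of the measurement vectors. So there are $f_t\in\mathbb R^b$, zero outside $0\le t<L$, with

$$F_s:=\Psi_s/\beta_s=\sum_tu(t-1-s)f_t^{\mathrm T}.$$

Consider the block Toeplitz matrix $\mathcal T=[F_{r+i-l}]_{i,l=0}^w$. Its blocks are

$$F_{r+i-l}=\sum_tu(t-1-r-i)\,f_{t-l}^{\mathrm T}.$$

Each $t$ contributes a matrix of rank at most one to $\mathcal T$. Since $r\ge w$, only $w<t<L+w$ can contribute. Hence $\operatorname{rank}\mathcal T\le L$.

Now multiply block $(i,l)$ by $\omega^{r^2+2r(i-l)}$. This is a scaling of rows and columns, so it preserves the rank. The diagonal blocks become $\Psi_r$, and block $(i,l)$ has norm at most $\omega^{-(i-l)^2}$. The off-diagonal part thus has norm at most $2/(\omega-1)<m^{-1/2}$. So $\mathcal T$ has full column rank, and $(w+1)b\le L$. This proves (7).

Since $w+1\ge h/3$, Lemmas 6 and 7 give

$$\tfrac12\le e^{\alpha^2(3L/h+1)}\sqrt\kappa .$$

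With $\alpha^2\le1/4$ and $\kappa\le1/64$, this yields $3\alpha^2L/h\ge\frac14\ln(1/(4\kappa))=\Omega(\ell)$. Hence $L=\Omega(\min\{n,T\}\,\ell/\varepsilon^2)$.

**The term $n$.** Take two shift registers of length $D=\lfloor n/2\rfloor$ with i.i.d. $\mathcal N(0,1)$ initial contents. Let at least $k$ sensors read the head of each. Add $\eta u_1$ to the head of one of the two registers. The sensors on that register score $\eta^2$ and the others score zero. As $\varepsilon<1/2$, no set succeeds for both choices of register.

If $L\le D$, the readings are fresh standard Gaussians, shifted by $\eta u_1(t-1)$ on the driven register. For each seed, their joint density converges pointwise as $\eta\to0$ to the same limit under both choices. By Scheffé's lemma, the total variation distance between the two laws tends to zero. The two success probabilities then sum to at most $1+o(1)<3/2$, a contradiction. $\blacksquare$

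Theorems 1–4 together give the main result.

**Corollary 1.** Under Assumption 1, both formulas in (1) hold. In particular, under that assumption:

1. If $p=n$ and $k=1$, then $L_\infty=\Theta(n\varepsilon^{-2}+n\log^*n)$, while $L_T=\Theta(n\varepsilon^{-2}\ln n)$ for every finite $T\ge n$. The best open-loop length for $T=\infty$ is also $\Theta(n\varepsilon^{-2}\ln n)$.
2. If $p$ is bounded, then $L_\infty=\Theta(n+\varepsilon^{-2})$, while $L_T=\Theta(n\varepsilon^{-2})$ for every finite $T\ge n$.

**Remark 3.** The separation does not depend on allowing unstable systems at finite horizons. For $T\le n/3$ one can take $\nu'=\nu$ in the proof of Theorem 4, which makes $A$ nilpotent. At $T=\lfloor n/3\rfloor$ the bound $\Omega(n\ell/\varepsilon^2)$ thus holds among stable systems.

## 6 Conclusion

For noise-free experiments in the regime of Assumption 1, we determined up to constant factors how much data near-optimal sensor selection requires under both indices of [1]. For horizons at least the order, open-loop random impulses are optimal. For the infinite horizon, adaptive multisines can do better, and the delay of the plant leaves an unavoidable iterated logarithm.

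The optimal lengths for $p>n$ and for small $m$ remain open. Our procedures also rely on exact arithmetic, since they solve possibly ill-conditioned recurrence and Vandermonde systems and may use rapidly growing inputs. We make no claim about their behavior under noise or input constraints.
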